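# Identifying Dense Causal Graphs with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden common causes make it hard to tell which dependencies are direct effects. For Gaussian post-nonlinear models with $m$ observed variables and $l$ confounders, Kaltenpoth & Vreeken (2023) state an identifiability theorem that allows at most $m-4l$ edges among the observed variables. We show that sparsity is unnecessary. With equal noise variances, a connectivity condition on the *absent* edges generically identifies the graph, its coefficients and the confounding, with nothing about the graph known in advance. The condition can hold with at most $lm$ absent edges. For confounders that affect all variables, its edge count is optimal up to one confounder. With arbitrary variances and unknown nonlinearities, we identify the Markov equivalence class for graphs that can again be nearly complete, and no stronger conclusion is possible. Counterexamples show that both cases of the earlier theorem need correction, and our results contain corrected versions of both.

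## 1. Introduction

Predicting the effect of an intervention requires knowing which associations are causal. An unmeasured common cause obscures this, because it makes all of its children dependent. The usual remedy is to assume that direct effects are rare, so that widespread dependence can be attributed to confounding. This excludes systems whose measured variables interact densely.

Kaltenpoth & Vreeken (2023), henceforth KV, take this route. Their main theorem assumes the following structure.

> **(S)** The observed variables are partitioned into blocks $S_1,\dots,S_l$. The confounder $Z_k$ is a parent of all of $S_k$, and at most $|S_k|-4$ further edges point into $S_k$.

In this paper we replace the bound on edges that are present by conditions on edges that are absent. We obtain three improvements.

- With equal noise variances, we identify all direct effects in graphs with up to $\binom m2-lm+\binom{l+1}2-1$ observed edges. Confounders may overlap arbitrarily and need no pure children (Theorem 1).
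- With arbitrary variances and nonlinearities, we identify the Markov equivalence class, both for anchored confounders and for pervasive ones (Theorems 3 and 4).
- In dense random graphs, the number of confounders may grow like $m/\log m$ (Theorem 6). KV keep it fixed.

The competing models in these theorems need not satisfy our graphical assumptions. The main text gives the ideas, Appendix A the counterexamples, and Appendix B complete proofs.

## 2. Preliminaries

### 2.1. Notation

Let $G$ be a directed acyclic graph (DAG) on observed variables $1,\dots,m$ and confounders $Z_1,\dots,Z_l$. Each confounder has no parent and at least one child. We write $G_X$ for the subgraph on the observed variables, and $e(G)$ and $e_X(G)$ for the numbers of edges of $G$ and $G_X$.

The *non-adjacency graph* $H$ joins two observed variables when they are not adjacent in $G$. Its subgraph on $S$ is $H[S]$, and its bipartite subgraph between disjoint sets $S,T$ is $H[S,T]$.

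An *anchor* of $Z_k$ is an observed variable whose only parent is $Z_k$. Anchors may have any number of children. We denote the set of anchors of $Z_k$ by $Q_k$.

### 2.2. Structural Causal Models with Confounders

A *model* $M$ on $G$ is, as in KV,

$$X=\tau(Y),\qquad Y=A^\top Y+B^\top Z+\epsilon .$$

Here $Z\sim N(0,I)$ and $\epsilon\sim N(0,D)$ are independent, and $D$ is positive diagonal. The nonzero entries of $A$ and $B$ are the edges of $G$. The map $\tau$ acts coordinatewise by unknown continuous, strictly increasing functions. A decreasing function would only change the sign of $Y_i$. With $C=(I-A)^{-1}$, the covariance of $Y$ is

$$\Sigma=\Gamma+U^\top U,\qquad \Gamma=C^\top DC,\qquad U=BC. \tag{1}$$

We call $M$ *calibrated* if $D=\sigma^2I$ and $\tau_i(1)=1$ for all $i$. This includes the linear case $\tau=\mathrm{id}$ of KV. The normalization of $\tau$ comes from their Corollary 2.

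We call $M$ *generic* if its edge coefficients and variance parameters are algebraically independent over $\mathbb Q$. There is one variance parameter in the calibrated case, and there are $m$ otherwise. Almost all parameter values are generic.

A model is *rank-faithful* if every submatrix of $\mathrm{Cov}(Y,Z)$, the joint covariance of all its variables, has the rank it has for generic parameters with free variances. This implies ordinary faithfulness.

### 2.3. The Problem

Let $d(G)$ be the maximal rank of the differential of $B\mapsto B^\top B$ over matrices $B$ supported on the confounder edges. We define

$$\dim G=e_X(G)+d(G)\le e(G).$$

Thus $\dim G$ counts edges, discounting loadings that are redundant, for instance through a rotation of $Z$. Primes refer to a competing model, which may have any number $l'$ of confounders.

**Problem Statement.** *Find conditions on $G$ under which the true model is the only simplest model that generates $P(X)$.*

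## 3. Identifiability

### 3.1. Equal Noise Variances

Some edges must be absent. Suppose a sink has $Z_1$ and all other children of $Z_1$ as parents. We can then reflect $Z_1$ about its prediction from those children, which changes the direct effects but not $P(X)$ (Example 1). Our first assumption rules this out.

**Assumption 1.** *There are disjoint sets $S_1,\dots,S_l$, where $S_k$ consists of at least two children of $Z_k$, such that*

1. *every $H[S_k]$ is connected, and at least one of them contains a cycle;*
2. *every $H[S_k,S_{k'}]$ with $k\ne k'$ is connected;*
3. *every observed variable outside these sets has an $H$-neighbor in each $S_k$.*

A confounder may have any children outside its set, and $G_X$ may be oriented in any acyclic way. To tell individual confounders apart, we add a graphical form of the classical rank condition for factor rotations (Koopmans & Reiersøl, 1950).

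**Assumption 2.** *For each $k$, the other $l-1$ confounders can be matched to distinct children of theirs that are not children of $Z_k$.*

**Theorem 1 (Identifiability).** *Let $M$ be a generic calibrated model satisfying Assumption 1. Let $M'$ be any calibrated model with the same $P(X)$.*

*(a) In lexicographic order, $(\dim G',e_X(G'))\ge(\dim G,e_X(G))$. If equality holds, then*

$$A'=A,\qquad B'^\top B'=B^\top B,\qquad \sigma'=\sigma,\qquad \tau'=\tau .$$

*(b) If $G$ also satisfies Assumption 2, then (a) holds with $e$ in place of $\dim$. In the case of equality, $B'=B$ up to the order and signs of its rows.*

*Proof Sketch.* A competitor of no larger dimension has the same tangent space at $\Sigma$. Rescaling one of its confounders gives a tangent vector of rank one. Assumption 1 forces all such vectors to vanish on $\ker U$, so the rows of $U'$ lie in the row space of $U$. Varying $B$ with $A$ fixed then gives $\Gamma'=\Gamma$. ∎

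If two generic calibrated models both satisfy the assumptions and have the same $P(X)$, the theorem applies in both directions and equality is automatic. Identifiability within the model class therefore holds without any appeal to simplicity. The number of confounders is identified as the rank of $B^\top B$.

Assumption 1 asks for almost as few absent edges as possible. Call the confounders *pervasive* if each is a parent of every observed variable.

**Proposition 2 (Near-Optimality).** *Let the confounders be pervasive, let $m\ge 2l+1$, and put $h(l)=lm-\binom{l+1}2+1$. Some graphs satisfy Assumption 1 with only $h(l)$ non-adjacent observed pairs. If $G$ has fewer than $h(l-1)$ such pairs, then for every generic calibrated model on $G$, infinitely many matrices $A$ occur in calibrated models on $G$ with the same $P(X)$.*

### 3.2. Arbitrary Variances and Nonlinearities

Without calibration, Markov equivalent graphs generate the same distributions, however nonlinear $\tau$ is (Example 2). The equivalence class is therefore the most we can recover.

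**Assumption 3.** *For every $k$, we have $|Q_k|\ge4$, and every observed variable that is not an anchor has at least two non-parents in $Q_k\cup\{Z_k\}$.*

The non-anchors may form a complete DAG, and each may be a child of every confounder. Neither constant can be lowered. A confounder with three anchors can be replaced by a triangle, and Example 3 shows that one non-parent is too few.

**Theorem 3 (Identifiability with Arbitrary Variances).** *Let $M$ be faithful to $G$ and satisfy Assumption 3. Let $M'$ have the same $P(X)$.*

*(a) If $M'$ is rank-faithful, then $l'\ge l$. If moreover $l'=l$, then after reordering the confounders and changing their signs, the two models have the same $P(X,Z)$, and $G'$ is Markov equivalent to $G$.*

*(b) If $M$ is generic, then $e(G')\ge e(G)$, and equality implies that $M'$ is rank-faithful.*

*Proof Sketch.* Tetrad constraints on the anchors locate a copy of each $Z_k$ in $G'$. We follow a topological order of $G$. At each variable, a minimum trek cut in $G'$ shows that the copies have the correct covariances with that variable. ∎

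For generic $M$, minimizing first the number of edges and then the number of confounders thus recovers the equivalence class of the whole graph. This includes the set of children of each confounder.

Several pervasive confounders have no anchors, but the method of Theorem 1 applies to them.

**Theorem 4 (Pervasive Confounders).** *Let $M$ be generic with pervasive confounders. Suppose Assumption 1 holds for a partition $S_1,\dots,S_l$, and each $H[S_k]$ is connected and non-bipartite after the deletion of any one vertex. If $M'$ has the same $P(X)$, with $l'\le l$ and $e_X(G')\le e_X(G)$, then $l'=l$ and $G'_X$ is Markov equivalent to $G_X$.*

### 3.3. Sparse Graphs and Large Dense Graphs

Our assumptions cover the class (S), apart from configurations in which identifiability can fail.

**Corollary 5.** *Let $G$ satisfy (S). Then Assumption 2 holds. Assumption 1 holds unless some variable is adjacent to all of another block. Assumption 3 holds unless, for some $k$, a variable outside $S_k$ has at most one non-parent in $Q_k\cup\{Z_k\}$.*

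Neither exception occurs when $l=1$. Examples 1 and 3 show that neither can be dropped.

**Theorem 6 (Large Dense Graphs).** *Fix $0<p<1$ and an order of the observed variables. Include each forward edge, and each edge from a confounder to an observed variable, independently with probability $p$. There is $c_p>0$ such that, for $1\le l\le c_p\,m/\log m$, Assumptions 1 and 2 hold with probability tending to one as $m\to\infty$. Theorem 1(b) then applies.*

## 4. Related Work

When the graph is known, Leung et al. (2016) prove finite identifiability for one pervasive confounder if every component of $H$ contains an odd cycle. Half-trek criteria handle several confounders (Barber et al., 2022; Hochsprung et al., 2026). These results do not compare different graphs.

When the graph is unknown, sparse plus low-rank methods separate direct effects from confounding under sparsity and incoherence conditions (Frot et al., 2019; Yu & Honorio, 2026). They give finite-sample guarantees, which we do not. Rank-based methods rely on pure indicators (Silva et al., 2006) or exclude triangles through latent variables (Dong et al., 2024). Our graphs may contain such a triangle for almost every observed pair.

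The closest recent work compares models by dimension or edge count. It identifies the truth up to algebraic equivalence (Dong et al., 2026; Asiaee et al., 2026) or quasi-equivalence (Khorasani et al., 2026). Lemma 8 and Theorem 3(b) are versions of their dimension argument. Such equivalence does not say whether the direct effects or the confounders agree. Nor does Markov equivalence of the observed margins, since a pervasive confounder leaves no conditional independences. Our theorems supply this further step, to our knowledge for the first time in dense graphs with several confounders.

We borrow two ideas from rigidity theory. Generic solutions are compared through their common tangent space by Connelly (2005) and, for unknown graphs, by Gortler et al. (2019). The connectivity conditions in Assumption 1, and the special configuration used to verify them, are modeled on rigid partitions (Lew et al., 2023; Krivelevich et al., 2023). The first step of Theorem 3 is a tetrad argument going back to Silva et al. (2006).

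## 5. Conclusion

Direct effects can be separated from latent confounding in nearly complete graphs, provided the absent edges are suitably placed. Calibrated models are then identified exactly, and general models up to Markov equivalence. Our conditions are sufficient, and we do not claim that they are necessary for each individual graph. Efficient algorithms and sample complexity in this regime are left open.

## A. Why the Earlier Statement Needs Correction

Theorem 1 of KV asserts that $A$ and $B$ are identifiable under (S) in two cases: $\tau=\mathrm{id}$ with equal variances, and strictly nonlinear $\tau$.

It also assumes that certain tetrads do not vanish, a condition presented as holding with probability one. We accordingly read that condition as genericity. Read literally, it would already exclude every linear model with one confounder and the single observed edge $1\to2$, where $\Sigma_{13}\Sigma_{24}=\Sigma_{14}\Sigma_{23}$ identically.

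All three examples satisfy (S).

**Example 1 (linear, equal variances).** Let $S_1=\{1,\dots,4\}$ and $S_2=\{5,\dots,13\}$. Give variable 13 the five further parents $1,2,3,4,Z_1$.

Write $E[Z_1\mid Y_{S_1}]=\gamma^\top Y_{S_1}$, where $\gamma\neq0$, and put $Z_1^*=2\gamma^\top Y_{S_1}-Z_1$. Then $(Z_1^*,Y_{S_1})$ has the same law as $(Z_1,Y_{S_1})$. In the equation for $Y_{13}$,

$$a^\top Y_{S_1}+bZ_1=(a+2b\gamma)^\top Y_{S_1}-bZ_1^* .$$

So the coefficients $(a,b)$ and $(a+2b\gamma,-b)$ give the same $P(X)$, on the same graph and with the same variances.

**Example 2 (nonlinear).** Take one confounder with five children, and the edge $1\to2$. Refactoring $P(Y_1,Y_2\mid Z)$ in the opposite order gives a model with $2\to1$ and the same law of $(Y,Z)$. The two models have the same $P(X)$ for every $\tau$, including the strictly nonlinear $\tau_i(y)=y+e^y$.

**Example 3 (one non-parent).** Delete the edge $4\to13$ from Example 1 and allow arbitrary variances. The residual $Z_1-\gamma^\top Y_{S_1}$ is independent of $(Y_1,\dots,Y_{12},Z_2)$, so it can be absorbed into the noise of $Y_{13}$. This replaces $Z_1\to13$ by $4\to13$. The skeleton changes, while $P(X)$, $e(G)$ and $l$ do not.

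## B. Proofs

### B.1. General Lemmas

We first remove $\tau$ by the standard Gaussian copula argument.

**Lemma 7.** *Let $M$ and $M'$ have the same $P(X)$. If both are calibrated, then $\Sigma'=\Sigma$ and $\tau'=\tau$. In general, the same holds after a positive rescaling of the coordinates of $Y'$.*

*Proof.* Let $s_i^2=\Sigma_{ii}$. Let $F_i$ be the distribution function of $X_i$, and $\Phi$ the standard normal one. Then $Y_i/s_i=\Phi^{-1}(F_i(X_i))$, so $P(X)$ determines the correlation matrix of $Y$. It determines $\tau_i$ given $s_i$, because $\tau_i(s_i\Phi^{-1}(t))$ is the $t$-quantile of $X_i$.

In a calibrated model, $F_i(1)=\Phi(1/s_i)$ determines $s_i$. Otherwise, rescale $Y_i'$ to variance $s_i^2$ and absorb the factor into $\tau_i'$. ∎

The rescaling preserves the graph, the law of $(X,Z')$ and rank-faithfulness. From now on, $\Sigma'=\Sigma$.

Let $\mathcal T$ be the image of the differential of $\theta=(A,D,B)\mapsto\Sigma$ at the given parameters, and define $\mathcal T'$ likewise. Directions $(\dot A,\dot D,\dot B)$ respect the graph. In the calibrated case, $\dot D$ is a multiple of $I$. Let $\nu\in\{1,m\}$ be the number of variance parameters.

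Put $K=\ker U$, and write $S|_K$ for the restriction of a symmetric bilinear form $S$ to $K$. We have $S|_K=0$ exactly when $S=U^\top F+F^\top U$ for some $F$. In particular, (1) gives $\dot\Sigma|_K=\dot\Gamma|_K$. Consider the property

$$(\dot A,\dot D)\mapsto\dot\Gamma|_K\quad\text{is injective.} \tag{P}$$

Under (P), $\dot\Sigma|_K=0$ forces $\dot A=\dot D=0$. For generic $\theta$ it follows that

$$\dim\mathcal T=\dim G+\nu. \tag{2}$$

For every $\theta'$, we have $\dim\mathcal T'\le\dim G'+\nu$.

A *derivation* is a $\mathbb Q$-linear map $\partial:\mathbb R\to\mathbb R$ obeying the product rule. We use a standard fact about fields of characteristic zero. Given a subfield $\Bbbk$ and numbers algebraically independent over it, there is a derivation that vanishes on $\Bbbk$ and takes any prescribed values on those numbers.

**Lemma 8.** *If $\theta$ is generic, then $\mathcal T\subseteq\mathcal T'$. This remains true if some edges of $G'$ have coefficient zero.*

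*Proof.* Given a direction $\dot\theta$, choose a derivation with $\partial\theta=\dot\theta$. Both parametrizations are polynomial with integer coefficients. By the chain rule, $\partial\Sigma$ is the image of $\dot\theta$ under the first differential and of $\partial\theta'$ under the second. ∎

Given sets $S_k$ as in Assumption 1 and positive numbers $\beta_i$, let $B_\beta$ have entry $\beta_i$ in position $(k,i)$ for $i\in S_k$, and zeros elsewhere. It has rank $l$ and is supported on edges of $G$.

**Lemma 9.** *Let $\theta$ be generic, and let Assumption 1 and (P) hold. Suppose $\mathcal T'=\mathcal T$ and $U'$ vanishes on $K$. Then $e_X(G')\ge e_X(G)$, and equality implies $\Gamma'=\Gamma$.*

*Proof.* Since $U'$ vanishes on $K$, we have $\dot\Sigma'|_K=\dot\Gamma'|_K$. Hence the map $(\dot A',\dot D')\mapsto\dot\Gamma'|_K$ has image $\mathcal T|_K$, whose dimension is $e_X(G)+\nu$. This proves the inequality. Assume equality, so that the map is injective.

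Let $\partial$ be any derivation vanishing on $\Bbbk=\mathbb Q(A,D)$. Applying it to

$$\Gamma'=\Gamma+U^\top U-U'^\top U'$$

gives $(\partial\Gamma')|_K=0$. Injectivity yields $\partial A'=\partial D'=0$, and so $\partial\Gamma'=0$. As this holds for every such $\partial$, the entries of $\Gamma'$ are algebraic over $\Bbbk$. So are those of

$$W=C^{-\top}(\Gamma'-\Gamma)C^{-1}.$$

Write $U'=NU$. Then $W=B^\top(I-N^\top N)B$, so each row $w$ of $W$ lies in the row space of $B$. The $(l+1)$-minors of $\binom{B}{w}$ therefore vanish.

These minors are polynomials in the free entries of $B$, with coefficients algebraic over $\Bbbk$. The free entries are algebraically independent over $\Bbbk$, so the polynomials vanish identically. Thus $w$ lies in the row space of $B_\beta$ for every $\beta$.

It follows that $w$ is zero outside the sets $S_k$, and that on $S_k$ it is a multiple of every positive vector. Since $|S_k|\ge2$, we get $w=0$. ∎

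**Specialization.** We verify properties of generic parameters at the single point $\theta_0=(0,I,B_\beta)$. Fix an $l\times l$ minor of $U$ that is nonzero at $\theta_0$. On the Zariski open set of complex parameters where it is nonzero, $K$ has a basis of regular functions defined over $\mathbb Q$.

Suppose a property fails exactly when a system of homogeneous polynomial equations, with such functions as coefficients, has a nonzero complex solution. By elimination theory, the failure set is Zariski closed and defined over $\mathbb Q$. If it misses $\theta_0$, it therefore misses every generic point. The same reasoning applies on any smaller open set that is defined over $\mathbb Q$ and contains $\theta_0$.

At $\theta_0$ we have $U=B_\beta$ and $\dot\Gamma=\dot D+\dot A+\dot A^\top$. This matrix vanishes on the edges of $H$ and determines $(\dot A,\dot D)$.

**Lemma 10.** *Let Assumption 1 hold. Suppose $S=B_\beta^\top F+F^\top B_\beta$ vanishes on the edges of $H$, and $F_{ki}=0$ whenever $i\in S_k$. Then $S=0$.*

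*Proof.* Clearly $S$ vanishes on each $S_k\times S_k$. For $i\in S_k$ and $j\in S_{k'}$ with $k\neq k'$,

$$\frac{S_{ij}}{\beta_i\beta_j}=\frac{F_{k'i}}{\beta_i}+\frac{F_{kj}}{\beta_j}.$$

This is zero along the edges of the connected graph $H[S_k,S_{k'}]$. The two summands are therefore opposite constants, and the whole block vanishes.

For $j$ outside all the sets and $i\in S_k$, we have $S_{ij}=\beta_iF_{kj}$. An $H$-neighbor of $j$ in $S_k$ gives $F_{kj}=0$. Entries with both indices outside the sets are zero by the form of $B_\beta$. ∎

### B.2. Equal Noise Variances

**Lemma 11.** *In a generic calibrated model satisfying Assumption 1, $\dot\Gamma|_K$ has rank at least two for every $(\dot A,\dot D)\ne0$.*

*Proof.* Failure means that all $2\times2$ minors of $\dot\Gamma|_K$ vanish for some nonzero direction. By specialization, it suffices to exclude this over $\mathbb C$ at $\theta_0$, for one choice of $\beta$.

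Fix a cycle in some $H[S_k]$. Choose $\beta$ so that none of the signed sums

$$\sum_{ij\text{ in the cycle}}\pm\sqrt{z_i+z_j},\qquad z_i=\beta_i^{-2}, \tag{3}$$

vanishes. This is possible because each sum is analytic on the positive orthant and not identically zero. Indeed, for an edge $ij$ of the cycle, exactly one term has a nonzero mixed derivative in $z_i,z_j$.

Suppose $S=\lambda I+\dot A+\dot A^\top$ has rank at most one on $K$. Then

$$S=v^\top v+B_\beta^\top F+F^\top B_\beta$$

for a complex row vector $v$ and a complex matrix $F$. For $i\in S_k$, put $x_i=v_i/\beta_i$ and $f_i=F_{ki}/\beta_i$. The diagonal entries and the edges $ij$ of $H[S_k]$ give

$$x_i^2+2f_i=\lambda z_i,\qquad x_ix_j+f_i+f_j=0.$$

Hence $(x_i-x_j)^2=\lambda(z_i+z_j)$ on these edges. The differences $x_i-x_j$ sum to zero around the cycle, so our choice in (3) forces $\lambda=0$.

By connectivity, $x$ is now constant on each $S_k$. Outside these sets, $v_i^2=S_{ii}=0$. Thus $v$ lies in the row space of $B_\beta$, and after changing $F$ we may take $v=0$. The diagonal then gives $F_{ki}=0$ for $i\in S_k$, and Lemma 10 gives $S=0$. ∎

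**Proof of Theorem 1.** (a) Lemma 11 implies (P). By (2) and Lemma 8, $\dim G'\ge\dim G$, and equality gives $\mathcal T'=\mathcal T$.

Assume this equality, and let $u'$ be a row of $U'$. Rescaling the corresponding row of $B'$ shows that $u'^\top u'\in\mathcal T'=\mathcal T$. Its restriction to $K$ is therefore of the form $\dot\Gamma|_K$, and it has rank at most one. By Lemma 11 it is zero. So $U'$ vanishes on $K$.

Lemma 9 now gives $e_X(G')\ge e_X(G)$, with $\Gamma'=\Gamma$ in the case of equality. The covariance of an acyclic linear model with independent errors of equal variance determines its coefficients and that variance (Peters & Bühlmann, 2014; Chen et al., 2019, Theorem 1). Hence $A'=A$ and $\sigma'=\sigma$. Equation (1) gives $B'^\top B'=B^\top B$, and Lemma 7 gives $\tau'=\tau$.

(b) By Assumption 2 and genericity, the rows of $B$ other than row $k$ are linearly independent on the non-children of $Z_k$. So a vector in the row space of $B$ that is supported on the children of $Z_k$ is a multiple of row $k$.

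Suppose that, for a row vector $\mu$ and a direction $\dot B$,

$$B^\top\mu^\top\mu B=B^\top\dot B+\dot B^\top B. \tag{4}$$

Multiplying by $y\in\ker B$ gives $B^\top\dot By=0$, and so $\dot By=0$. The rows of $\dot B$ thus lie in the row space of $B$, whence $\dot B=\Lambda B$ with $\Lambda$ diagonal. Then $\mu^\top\mu=2\Lambda$, so $\mu$ has at most one nonzero entry.

Taking $\mu=0$ shows that the differential of $B\mapsto B^\top B$ is injective, so $\dim G=e(G)$. Therefore

$$e(G')\ge\dim G'\ge\dim G=e(G),$$

and (a) holds with $e$ in place of $\dim$.

In the case of equality, $C'=C$ and each row of $B'$ has the form $\mu B$. The tangent vector $C^\top B^\top\mu^\top\mu BC$ vanishes on $K$. By (P), it arises from a direction with $\dot A=\dot D=0$, so (4) holds. Each row of $B'$ is thus a nonzero multiple of a row of $B$.

Since $B'^\top B'=B^\top B$, every row of $B$ occurs. Since the two models have equally many confounder edges, none occurs twice. The multipliers are then $\pm1$. ∎

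**Proof of Proposition 2.** Partition the variables into $l$ sets of size at least two, one of size at least three. Let $H$ consist of a spanning tree in each set, a bipartite spanning tree between each two sets, and one further edge inside a set. It satisfies Assumption 1, and its number of edges is

$$(m-l)+\Big((l-1)m-\tbinom l2\Big)+1=h(l).$$

For the converse, $(A,\sigma^2,B^\top B)$ ranges over a manifold of dimension $e_X(G)+1+lm-\binom l2$. With fewer than $h(l-1)$ non-adjacent pairs, this exceeds $\binom{m+1}2$. The map to $\Sigma$ has locally constant rank at a generic point, so its fiber there contains a curve.

Now $\Sigma$ and $A$ determine $\sigma^2I+B^\top B$. They therefore determine its least eigenvalue $\sigma^2$, and also $B^\top B$. So distinct points of the curve have distinct $A$. ∎

### B.3. Arbitrary Variances

A *trek* from $a$ to $b$ is a pair of directed paths from a common *top*. The left path ends at $a$ and the right path at $b$. The paths may intersect or have length zero. By the trek rule, a covariance is the sum over treks of the noise variance of the top times the product of the edge coefficients.

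A *cut* between vertex sets $I$ and $J$ is a pair $(L,R)$ of vertex sets such that every trek from $I$ to $J$ meets $L$ on its left path or $R$ on its right path. Its size is $|L|+|R|$. The trek separation theorem (Sullivant et al., 2010) states that the generic rank of the $I\times J$ covariance submatrix is the minimum size of a cut. The sets $I$ and $J$ may overlap.

**Proof of Theorem 3.** In part (a), all treks, paths and ancestors refer to $G'$. Every vertex counts as its own ancestor.

*Step 1: locating the confounders.* Write $\sigma_{ab}$ for covariances in $M'$, and $c_{wa}$ for the total effect of $w$ on $a$. Take four anchors of $Z_k$ and call them $1,2,3,4$. For distinct $a,b$ among them, $\sigma_{ab}=B_{ka}B_{kb}\ne0$.

Each of the three splits into two pairs gives a submatrix of rank one, and hence a cut of size one. That is, there is a vertex $w$ and one *marked* pair of the split such that every trek between the pairs contains $w$ on the side of the marked pair. In particular, $w$ is an ancestor of both marked variables.

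Two marked pairs share exactly one element. Say they are $\{1,2\}$, with vertex $w$, and $\{1,3\}$, with vertex $\tilde w$. A trek between $1$ and $2$ with top $w$ shows that $\tilde w$ lies on a directed path from $w$ to $1$. Symmetrically, $w$ lies on a directed path from $\tilde w$ to $1$. By acyclicity $w=\tilde w$, so all three splits have the same vertex $w$.

The three marked pairs form a star or a triangle. Choose distinct $a,b\ne w$ among the three leaves or the three corners, respectively. One marked pair contains $a$ but not $b$, and another contains $b$ but not $a$. So every trek between $a$ and $b$ contains $w$ on both sides. The trek rule gives

$$\sigma_{ab}=c_{wa}\sigma_{wb}=c_{wb}\sigma_{wa}=c_{wa}c_{wb}\sigma_{ww},$$

and hence $\sigma_{ab}\sigma_{ww}=\sigma_{wa}\sigma_{wb}$.

If $w$ were observed, $Y_a$ and $Y_b$ would be independent given $Y_w$. This contradicts faithfulness to $G$, which contains $a\leftarrow Z_k\to b$. So $w$ is a confounder of $G'$. Having no parents, it is the top of every trek between two of the four anchors.

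Quadruples that share a pair have the same $w$. Hence one confounder $w_k$ is the top of all treks between distinct members of $Q_k$. Then $c_{w_ka}c_{w_kb}=B_{ka}B_{kb}$ for all such members. After a possible sign change of $w_k$, we have $c_{w_ka}=B_{ka}$ on $Q_k$.

Anchors of different confounders are uncorrelated, so by rank-faithfulness no trek joins them. Thus $w_k$ is not an ancestor of any member of $Q_{k'}$ for $k'\ne k$. In particular, the $w_k$ are distinct and $l'\ge l$.

For $a\in Q_k$, let $N_a$ be the set of ancestors of $a$ other than $w_k$. By what we have shown, the sets $N_a$ are pairwise disjoint over all anchors, and they contain none of $w_1,\dots,w_l$.

*Step 2: extending beyond the anchors.* Identify $Z_k$ with $w_k$ as an index. Let $\Omega$ be the covariance of $(Y,Z)$, and $\Omega'$ that of $(Y',w_1,\dots,w_l)$. They agree except possibly in entries between a confounder and a non-anchor.

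Order the observed variables topologically for $G$, with the anchors first. Let $j$ be a non-anchor and $P$ the set of earlier observed variables. Assume inductively that $\Omega'_{Z,P}=\Omega_{Z,P}$.

Let $\Pi=\Pi_X\cup\Pi_Z$ be the observed and latent parents of $j$ in $G$, with coefficients $\theta_{qj}$. The structural equation of $j$ gives

$$\Omega_{ij}=\sum_{q\in\Pi}\Omega_{iq}\theta_{qj}\qquad(i\in P\cup Z). \tag{5}$$

By the induction hypothesis, (5) also holds for $\Omega'$ when $i\in P$. We must extend it to $i\in Z$.

The rank $r$ of $\Omega'_{P,\Pi\cup\{j\}}$ is at most $|\Pi|$. Take a cut $(L,R)$ of size $r$ between $P$ and $\Pi\cup\{j\}$. Treks of length zero show that it contains every element of $\Pi_X$. Set aside one copy of each, and call the remaining elements, counted with multiplicity, the *surplus*. The surplus has size $r-|\Pi_X|\le|\Pi_Z|$.

*Claim. Suppose $w_k\notin L\cup R$ and every directed path from $w_k$ to $P$ meets $L$. Then $N_a$ contains a surplus element for every $a\in Q_k\setminus\Pi$.*

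To prove the claim, put $F=\Pi_X\cap N_a$. All treks from $F\cup\{a\}$ to $F\cup\{w_k\}$ lie in $N_a\cup\{w_k\}$. Those ending in $F$ are blocked because $(L,R)$ is a cut. Those ending in $w_k$ are blocked by hypothesis. So the part of $(L,R)$ inside $N_a$ is a cut between these two sets.

Its size is therefore at least the rank of $\Omega'_{F\cup\{a\},F\cup\{Z_k\}}$. By the induction hypothesis, this matrix equals the corresponding submatrix of $\Omega$. Its determinant is

$$\det\Sigma_{F,F}\cdot\mathrm{Cov}(Y_a,Z_k\mid Y_F).$$

This is nonzero by faithfulness, since $Z_k\to a$ is an edge of $G$. So $N_a$ holds at least $|F|+1$ elements of the cut, of which only $|F|$ were set aside. The claim follows.

Now let $Z_k\in\Pi_Z$. Directed paths from $w_k$ to $P$ are treks from $P$ to $\Pi$. So either $w_k$ is itself a surplus element, or the claim applies. In the latter case, Assumption 3 supplies two anchors outside $\Pi$, and thus two surplus elements.

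The elements obtained for different $k$ are distinct, and the surplus has size at most $|\Pi_Z|$. Hence the surplus consists exactly of the $w_k$ with $Z_k\in\Pi_Z$, and $r=|\Pi|$. Every trek starting at such a $w_k$ has it as its top, and is therefore blocked.

Next let $Z_k\notin\Pi_Z$. Then $w_k\notin L\cup R$. Assumption 3 supplies an anchor $a\in Q_k\setminus\Pi$, and $N_a$ contains no surplus. By the claim, some directed path from $w_k$ to $P$ avoids $L$. Every directed path from $w_k$ to $\Pi\cup\{j\}$ must then meet $R$, since otherwise the two paths would form an unblocked trek.

Thus $(L,R)$ is also a cut between $P\cup Z$ and $\Pi\cup\{j\}$. Adding the rows $Z$ to $\Omega'_{P,\Pi\cup\{j\}}$ does not increase its rank, and so does not change its kernel. Hence (5) holds for $\Omega'$ when $i\in Z$, which gives $\Omega'_{Z,j}=\Omega_{Z,j}$.

By induction, $\Omega'=\Omega$. If $l'=l$, the two models have the same law of $(Y,Z)$ and, by Lemma 7, of $(X,Z)$. The law of $(Y,Z)$ is Markov and faithful to both graphs, so they are Markov equivalent. This proves (a).

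*Step 3: counting edges.* Let $M$ be generic. We show that its parameters are algebraic over $\mathbb Q(\Sigma)$.

For distinct anchors $a,b,c$ of $Z_k$, we have $B_{ka}^2=\Sigma_{ab}\Sigma_{ac}/\Sigma_{bc}$. For a non-anchor $j$, Step 2 with $M'=M$ shows that $\Omega_{P,\Pi\cup\{j\}}$ has a one-dimensional kernel. By (5), the coefficients into $j$ are rational in the entries of this matrix, which are algebraic over $\mathbb Q(\Sigma)$ by induction. Finally, (1) determines $D$.

So $\mathbb Q(\Sigma)$ has transcendence degree $e(G)+m$. It is contained in the field generated by the $e(G')+m$ parameters of the rescaled model $M'$. Hence $e(G')\ge e(G)$. Equality makes those parameters algebraically independent, so $M'$ is rank-faithful. ∎

**Proof of Theorem 4.** We verify two properties at $\theta_0$ with $\beta=1$. Note that each $H[S_k]$ is itself connected and non-bipartite. On such a graph, the equations $f_i+f_j=0$ along all edges force $f=0$.

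The first property is (P). If $\dot\Gamma=B_\beta^\top F+F^\top B_\beta$, then $F_{ki}+F_{kj}=0$ on the edges of $H[S_k]$. So $F_{ki}=0$ on $S_k$, and Lemma 10 gives $\dot\Gamma=0$.

The second property is:

> **(K)** If $(v^\top w+w^\top v)|_K$ is of the form $\dot\Gamma|_K$ for every row vector $w$, then $v$ vanishes on $K$.

Take for $w$ the coordinate vector of $j\in S_k$, and write

$$v^\top w+w^\top v=\dot\Gamma+B_\beta^\top F+F^\top B_\beta.$$

The edges of $H[S_k]-j$ force $F_{ki}=0$ for $i\in S_k\setminus\{j\}$. An edge $ij$ of $H[S_k]$ then gives $v_i=F_{kj}$. So $v$ is constant on every neighborhood in $H[S_k]$. Any two vertices of this graph are joined by a walk of even length, so $v$ is constant on $S_k$. As the sets form a partition, $v$ lies in the row space of $B_\beta$. This proves (K) at $\theta_0$.

Property (P) transfers to generic parameters by specialization. Where (P) holds, the forms $\dot\Gamma|_K$ span a space of constant dimension. Failure of (K) there means that certain minors, homogeneous in a nonzero linear form $v|_K$, all vanish. So (K) transfers as well.

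Now pad $M'$ with zero coefficients so that it has $l$ pervasive confounders. Then $\dim G'\le\dim G$, and (2) and Lemma 8 give $\mathcal T'=\mathcal T$.

Since $B'$ may vary freely, $\mathcal T'$ contains $u'^\top w+w^\top u'$ for every row $u'$ of $U'$ and every $w$. By (K), $U'$ vanishes on $K$. Lemma 9 gives $e_X(G')=e_X(G)$ and $\Gamma'=\Gamma$. Hence $U'^\top U'=U^\top U$ has rank $l$, so $l'=l$.

Finally, $N(0,\Gamma)$ is Markov and faithful to $G_X$, and Markov to $G'_X$. If a distribution is Markov and faithful to a DAG, then every DAG with no more edges to which it is Markov is Markov equivalent to that DAG (Raskutti & Uhler, 2018). ∎

### B.4. Sparse Graphs and Large Dense Graphs

**Proof of Corollary 5.** At least four members of $S_k$ receive no further edge, so $|Q_k|\ge4$. Matching each confounder to one of its anchors gives Assumption 2.

The skeleton on $S_k$ has at least four components. Hence $H[S_k]$ is connected and contains a triangle.

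Suppose $H[S_k,S_{k'}]$ is disconnected but has no isolated vertex. One of its components then splits $S_k$ and $S_{k'}$ into parts of positive sizes $s_1,s_2$ and $t_1,t_2$. The number of edges of $G$ between the two blocks is at least

$$s_1t_2+s_2t_1\ge|S_k|+|S_{k'}|-2,$$

whereas (S) allows at most $|S_k|+|S_{k'}|-8$. So Assumption 1 holds unless there is an isolated vertex, which is the stated exception.

Finally, let $j\in S_k$ have $t\ge1$ further parents. At most $|S_k|-4-t$ other members of $S_k$ are non-anchors. So $|Q_k|\ge t+3$, and $j$ has at least three non-parents in $Q_k$. Only a variable outside $S_k$ can therefore violate Assumption 3 for $Z_k$. ∎

**Proof of Theorem 6.** Put $s=\lceil\kappa\log m\rceil$, with $\kappa$ depending only on $p$ and chosen below. For small enough $c_p$, we can fix $l$ disjoint groups of $\lceil 2s/p\rceil$ observed variables. By the Chernoff bound, group $k$ contains at least $s$ children of $Z_k$ for every $k$, except with probability at most $le^{-s/4}$.

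Let $S_k$ be the first $s$ of these children. This choice depends only on the edges from $Z_k$ to group $k$.

Except with probability at most $m^2l\,(1-(1-p)^2)^{s-2}$, every two observed variables have a common $H$-neighbor in every $S_k$. This implies all three parts of Assumption 1.

Except with probability at most $l^2p^s$, each $S_{k'}$ contains a non-child of $Z_k$ for every $k\ne k'$. As the sets are disjoint, this implies Assumption 2.

For large enough $\kappa$, all three error bounds tend to zero. ∎
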